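# Multi-Agent Off-Policy Evaluation without an Honest Majority: An Exact Privacy Criterion with Near-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized off-policy TD algorithms avoid transmitting actions, policies and rewards, but the importance sampling ratios they exchange can reveal the policies. We determine when information-theoretic privacy is possible with no trusted setup and no hardness assumption. Given the public next state, the agents' actions are in general dependent, and this dependence can serve as a cryptographic resource. Under standard regularity and connectivity assumptions, policies and rewards can be hidden from passive coalitions if and only if every two disjoint sets of potentially honest agents satisfy a rank condition on the transition kernel. Almost every kernel qualifies, even if all agents but one collude. When the condition holds, mean squared error $\epsilon$ and privacy error $\delta$ take $\widetilde{\mathcal O}(\epsilon^{-1}\delta^{-2})$ Markovian samples, which is worst-case optimal up to logarithms. We also show how to use an unknown correlation without learning it, so that the kernel stays hidden too. For two agents, the same rank condition characterizes this stronger privacy locally. For any number of agents, we attain it for a class of additive dynamics.

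## 1 Introduction

In multi-agent reinforcement learning (MARL), agents act on a common environment and each keeps its own record of actions and rewards. Off-policy evaluation uses these records to estimate the value of policies that have not been deployed. The required correction is the product of all local importance sampling ratios, so it involves private information of every agent.

Chen, Zhou and Chen [1] asked whether interdependent agents can solve this problem while keeping their data and policies private. Their decentralized versions of TDC [2] have near-optimal sample complexity and exchange only model parameters and local ratios. These messages still permit inference. Suppose that an agent's actions at some state have distinct ratios. A neighbor who counts how often each ratio occurs learns the behavior probabilities, up to the names of the actions. Multiplying by the ratios then gives the target probabilities.

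Secure multi-party computation removes such leaks if a majority is honest [9], or under computational assumptions. Otherwise, even the AND of two bits cannot be computed privately from communication alone [12]. This obstacle arises already with two agents, and it leads to our first question.

- *Q1: In which environments, and against which coalitions, can off-policy evaluation hide policies and rewards unconditionally, and how many samples does it need?*

A protocol that reveals the transition kernel may indirectly expose a behavior policy, since an agent can compare the kernel with its own record. The constructions of secure computation from noise that we know either assume that the law of the noise is public or do not try to hide it. This raises a second question.

- *Q2: Can the agents also avoid learning the environment, so that the value estimate is all that they gain?*

### 1.1 Our Contributions

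We treat the logged trajectory as a source of correlated secrets as well as a source of statistical information.

- **An exact criterion.** Policies and rewards can be hidden if and only if every two disjoint honest sets are *interdependent*, a rank condition on the kernel (Theorem 1). Generic environments tolerate $M-1$ colluders among $M$ agents. Environments with independent dynamics require an honest majority.
- **Near-optimal complexity.** When the criterion holds, $\widetilde{\mathcal O}(\epsilon^{-1}\delta^{-2})$ samples and polylogarithmically many communication rounds suffice. In the worst case, $\Omega(\epsilon^{-1}\delta^{-2})$ samples are necessary even with a trusted party (Proposition 1).
- **Hiding the environment.** We extract oblivious transfer from an unknown source so that each party's view is approximately determined by its own marginal law (Lemma 2). This answers Q2 under an explicit condition (Theorem 2). For two agents the result is locally exact, and it covers additive dynamics for every $M$ (Proposition 2).

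### 1.2 Related Works

**Decentralized policy evaluation.** Finite-time guarantees are known in the on-policy [3] and off-policy [1, 4] settings. Recent work treats directed networks [5] and importance sampling under communication constraints [6]. These guarantees concern accuracy and communication. Formal privacy in RL has been obtained through homomorphic encryption [7], and through differential privacy with a trusted curator [8].

**Unconditionally secure computation.** With private channels alone, every function can be computed exactly when any two honest sets intersect [9, 10, 11]. Two parties can build oblivious transfer from known noise [13], and Kilian [14] characterized the two-party resources that suffice. Our rank condition is his criterion applied to two groups of agents, conditionally on the others. The requirement on pairs of honest sets parallels the characterization of networks of ideal oblivious transfer channels [15, 16]; see [17] for incomplete networks. In our problem the resource is a multi-party correlation whose law is unknown and depends on the secrets being protected.

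**Amplification and approximation.** Imperfect oblivious transfer can be amplified [18, 19]. The closest precursor of Lemma 2 is the work of Haitner, Mazor, Shaltiel and Silbak [20], who use advantage distillation [21] to obtain oblivious transfer when agreement exceeds squared leakage. We borrow this threshold and their doubling procedure. Our additions are a polynomial that makes the agreement nearly independent of the source, and a bound on what the whole transcript, including discarded attempts, reveals about the source. Our privacy notion follows [22], and random rounding is used as in [23].

## 2 Private Policy Evaluation in Multi-Agent RL

The agents $\mathcal M=\{1,\dots,M\}$ communicate over private links forming a graph $\mathcal G$. All state, action and signal spaces are finite. The states $s_t$ are public, and $s_0$ is fixed.

At time $t$, the agents independently draw $a_t^m\sim\pi_b^m(\cdot|s_t)$. The environment draws the next state and private signals, $(s_{t+1},o_t)\sim P(\cdot|s_t,a_t)$. Agent $m$ observes $x_t^m=(a_t^m,o_t^m)$ and receives $R_t^m=R^m(s_t,x_t^m,s_{t+1})\in[-1,1]$. The signals may be trivial; they allow rewards to depend on the joint action.

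Each agent knows its behavior policy $\pi_b^m$, target policy $\pi^m$ and reward function $R^m$, which we call its *inputs*. Fix $\gamma\in(0,1)$ and features $\phi(s)\in\mathbb R^d$ with $0<\|\phi(s)\|\le1$. Write $\rho_t^m=\pi^m(a_t^m|s_t)/\pi_b^m(a_t^m|s_t)$ and $\rho_t=\prod_m\rho_t^m$. The goal is the TDC solution $\theta^*=-A^{-1}b$, where, under the stationary behavior chain,

$$A=\mathbb E\big[\rho_t\phi(s_t)(\gamma\phi(s_{t+1})-\phi(s_t))^\top\big],\qquad b=\mathbb E\Big[\rho_t\,\frac1M\sum_mR_t^m\,\phi(s_t)\Big].\tag{1}$$

A *model* is a pair $(P,\pi_b)$, known only to lie in a public class $\mathcal C$. An *instance* is a model together with target policies and reward functions. A *protocol* uses $n$ transitions and private coins, and ends with a common output $\widehat\theta$. It is *$\epsilon$-accurate* if $\mathbb E\|\widehat\theta-\theta^*\|^2\le\epsilon$ on every instance.

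**Privacy.** Fix a nonempty family $\mathcal H$ of nonempty subsets of $\mathcal M$, closed under taking supersets. Its members are the *honest sets*, and their complements are the *coalitions*. Protection against $k$ colluders corresponds to $\mathcal H=\{H:|H|\ge M-k\}$.

A coalition $T$ follows the protocol and has unlimited computing power. Its *log* is $(s_t,x_t^T)_t$, and its *view* adds its inputs, coins and received messages. Let $K_T(s',x^T|s)$ be the one-step law of its log, which it can estimate without communicating. The permitted leakage is

$$\mathcal L_T=(\text{inputs of }T,\ K_T,\ \theta^*).$$

**Definition 1.** A protocol is *$\delta$-fully private* if, for every coalition $T$, any two instances with the same $\mathcal L_T$ give views within total variation distance $\delta$. It is *$\delta$-policy-private* if this holds for any two instances with the same $(\mathcal L_T,P)$.

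Thus policy privacy protects the behavior policies, target policies and reward functions, but does not regard the kernel as a secret.

**Interdependence.** Let $U,W$ be disjoint nonempty sets of agents, and let $Z$ contain the rest. For states $s,s'$ and a value $z$ of $x^Z$, form the matrix

$$Q_{s,s',z}(u,w)=P(s',o|s,a),\qquad\text{where }(x^U,x^W,x^Z)=(u,w,z).$$

The positive entries define a bipartite graph on rows and columns. The submatrices given by its connected components are the *blocks*.

**Definition 2.** The sets $U,W$ are *interdependent* if some block of some $Q_{s,s',z}$ has rank at least two.

For example, two agents with actions in $\{0,1\}$ are interdependent if one transition has probability $(1+a^1+a^2)/4$.

## 3 Private Decentralized Off-Policy Evaluation

Our algorithms split the trajectory into a *setup part* and a later *estimation part* of length $n_1$. They use public constants $\beta,\lambda>0$ such that all behavior probabilities are at least $\beta$ and $\sigma_{\min}(A)\ge\lambda$ (see Section 4).

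### 3.1 Centralized Estimator

At each time in the estimation part, agent $m$ independently draws a bit with mean $\beta\rho_t^m$ and a sign with mean $R_t^m$. Let $\widehat A,\widehat b$ be the empirical versions of (1), with $\rho_t^m$ replaced by the bit divided by $\beta$, and $R_t^m$ replaced by the sign.

Set $\widetilde\theta=0$ if $|\det\widehat A|<\lambda^d/2$. Otherwise let $\widetilde\theta$ be $-\widehat A^{-1}\widehat b$ with its coordinates clipped to $[-1/\lambda,1/\lambda]$.

Agent 1 announces an offset $\upsilon$, uniform on $\{0,1/n_1,\dots,1-1/n_1\}^d$. Let $h$ be the largest power of two not exceeding $\frac12\sqrt{\epsilon/d}$, and let $[\theta]$ denote rounding down to the grid $h(\mathbb Z^d+\upsilon)$. The output is $[\widetilde\theta]$. Rounding is needed because the estimation error itself carries private information.

### 3.2 Decentralized Evaluation from Logged Correlations

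A *pad* consists of bits $(r,c)$ held by one agent and $(r',c')$ held by another, uniformly distributed subject to $c+c'=rr'$ in $\mathbb F_2$. It is equivalent to one random oblivious transfer.

For each ordered pair $(U,W)$ of disjoint honest sets, fix one *holder* in $U$ and one in $W$. The agents can privately evaluate any Boolean circuit if these holders share one pad per AND gate (Lemma 3). It remains to obtain pads from the log.

For jointly distributed $(u,w)$, call functions $f(u),g(w)\in[-1,1]$ a *witness* if

$$\mathbb E[fg]>\max\big\{\mathbb E(\mathbb E[g|u])^2,\ \mathbb E(\mathbb E[f|w])^2\big\}.\tag{2}$$

Interdependence supplies a witness (Lemma 1). The procedure Extract of Lemma 2 turns samples of a witness into pads.

**Policy privacy.** The first algorithm removes the behavior policies from the data before using it. Its first step combines rejection sampling with the anonymous veto of [25].

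> **Algorithm 1** (policy-private evaluation)
>
> 1. At each setup time, agent $m$ accepts with probability $\beta/\pi_b^m(a_t^m|s_t)$. It takes the zero bit string if it accepts and a uniform string otherwise. The agents privately compute the XOR of these strings and *keep* the time if it is zero.
> 2. They publish logarithmically many kept transitions. From these they select, for each $(U,W)$, a triple $(s,s',z)$ and a witness.
> 3. Each $(U,W)$ is assigned its own interval of later times. At its kept transitions $(s,s')$, the agents in $Z$ publish their observations. If these equal $z$, the members of $U$ and of $W$ send their observations to their own holder.
> 4. The holders run Extract and amplify the resulting pads (Fact 2 in Appendix A).
> 5. The agents privately evaluate the estimator of Section 3.1.

Messages to a holder in Step 3 are routed inside its set. Messages between holders are routed inside $U\cup W$.

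**Full privacy.** The second algorithm publishes no observations. Consider a link $\{i,j\}$ and a transition $(s,s')$ that has positive probability throughout $\mathcal C$. Let $q$ be the law of $x_t$ given this transition, with marginals $q_m$. Agent $m$ can estimate $\omega_m=(\pi_b^m(\cdot|s),q_m)$ on its own.

Take functions $f(x^i;\omega_i)$ and $g(x^j;\omega_j)$ with values in $[-1,1]$, continuous in $\omega_i$ and $\omega_j$. Put

$$\Delta=\mathbb E_q[fg],\qquad\tau=\max\big\{\mathbb E_q(\mathbb E_q[g|x^{-j}])^2,\ \mathbb E_q(\mathbb E_q[f|x^{-i}])^2\big\},$$

where $x^{-j}$ denotes all observations except that of $j$. The link is *separating* if some such choice gives $\min_{\mathcal C}\Delta>\max_{\mathcal C}\tau$.

> **Algorithm 2** (fully private evaluation)
>
> 1. For each $(U,W)$, the holders are the endpoints $i\in U$ and $j\in W$ of a separating link.
> 2. Without communicating, they estimate $\omega_i,\omega_j$ from logarithmically many occurrences of $(s,s')$. This fixes $f$ and $g$.
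> 3. They run Extract over their link, using fresh occurrences for every pad.
> 4. The agents privately evaluate the estimator of Section 3.1.

## 4 Finite-Time Analysis of Private Evaluation

**Assumption 1.** The class $\mathcal C$ is compact. In each model, the behavior policies are positive and the state chain is irreducible and aperiodic.

By compactness, behavior probabilities and stationary probabilities are bounded below, and the chains mix at a uniform geometric rate.

**Assumption 2.** The instances considered are those with $\sigma_{\min}(A)\ge\lambda$. In each model, the choice $\pi=\pi_b$ gives $\sigma_{\min}(A)>\lambda$.

**Assumption 3.** In each model, every agent's action affects the law of the next state, for some current state and some actions of the others.

**Assumption 4.** Every honest set induces a connected subgraph of $\mathcal G$.

The second part of Assumption 2 holds for small $\lambda$ whenever the features span $\mathbb R^d$. Assumption 3 is used only for impossibility. Assumption 4 is the usual requirement for private averaging, and it always holds on a complete graph.

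Throughout, $\epsilon,\delta\in(0,1/2)$. Constants and polynomial degrees may depend on all fixed problem data, including $\mathcal C$ and $M$. The notation $\widetilde{\mathcal O}$ also hides powers of $\ln(1/(\epsilon\delta))$.

### 4.1 Finite-Time Analysis of Algorithm 1

**Theorem 1.** *Let Assumptions 1–4 hold.*

*(a) Suppose that, in every model of $\mathcal C$, every two disjoint honest sets are interdependent. Then Algorithm 1 is $\epsilon$-accurate and $\delta$-policy-private with $\widetilde{\mathcal O}(\epsilon^{-1}\delta^{-2})$ samples and communicated bits, and $\widetilde{\mathcal O}(1)$ communication rounds.*

*(b) Otherwise there is $\epsilon_0>0$ such that no protocol is both $\epsilon_0$-accurate and $\frac1{20}$-policy-private, whatever its sample size and communication. This remains true if the offending model is known to all agents.*

For constant $\delta$, part (a) matches the sample and round complexities of [1] in $\epsilon$, up to logarithms. The dependence on $\delta$ is also necessary.

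**Proposition 1.** *Let $M\ge2$, and suppose that some coalition is nonempty. There is a class satisfying Assumptions 1–3 and the hypothesis of Theorem 1(a) on which every $\epsilon$-accurate, $\delta$-policy-private protocol uses $\Omega(\epsilon^{-1}\delta^{-2})$ samples, for all small $\epsilon$ and all $\delta\le\frac1{20}$. The bound holds even if a trusted party computes the output.*

### 4.2 Finite-Time Analysis of Algorithm 2

Algorithm 1 discloses some kept observations. Their law does not depend on any policy, but they reveal $P$. Algorithm 2 avoids this disclosure.

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, and suppose that every two disjoint honest sets are joined by a separating link. Then Algorithm 2 is $\epsilon$-accurate and $\delta$-fully private with $\mathrm{poly}(1/(\epsilon\delta))$ samples and communicated bits.*

*Moreover, for every coalition and every single time $t$, the joint law of its view and $x_t$ is within $\delta$ of a law under which they are independent given its log.*

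The last statement protects each individual logged action. The next result gives two settings in which the hypothesis holds.

**Proposition 2.** *Let Assumptions 1–4 hold, with every nonempty set honest.*

*(a) Let $M=2$. A model has a closed neighborhood in $\mathcal C$ on which $\epsilon$-accurate, $\delta$-fully private protocols exist for all $\epsilon,\delta$ if and only if its two agents are interdependent.*

*(b) Let $M$ be arbitrary and the signals trivial. Suppose there are a transition $(s,s')$ and $v_0>0$ such that every model satisfies*

$$P(s'|s,a)=p\Big(1+\sum_mh_m(a^m)\Big)\ge\tfrac35p>0,\qquad\mathbb E_{\pi_b}h_m=0,\qquad\mathbb E_{\pi_b}h_m^2\ge v_0.$$

*Then every link is separating, so full privacy holds against $M-1$ colluders.*

In (b), the number $p$, the functions $h_m$ and the behavior policies may all vary over $\mathcal C$. The other transitions need not be additive.

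## 5 Examples

**Generic dynamics.** Suppose there are at least two states and each agent has at least two actions. Outside a closed set of measure zero, $P$ is positive and has a nonzero $2\times2$ minor in the actions of each pair of agents. Any two disjoint nonempty sets are then interdependent. On a complete graph, Theorem 1 gives policy privacy against $M-1$ colluders on every compact class of such models satisfying the assumptions.

**Independent and turn-based dynamics.** Suppose $P(s',o|s,a)=\prod_mk_m(s,x^m,s')$. This includes agents that control separate components of the public state, and games in which one agent moves at each state. Every $Q_{s,s',z}$ has rank at most one. Under Assumptions 1–4, privacy against $k$ colluders is therefore possible exactly when $k<M/2$.

## 6 Conclusion

We gave an exact criterion for hiding policies and rewards in multi-agent off-policy evaluation, and a protocol with near-optimal sample complexity whenever the criterion holds. We also showed that agents can use the correlations in their logs without learning them.

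The results concern passive coalitions, and the constants can be exponential in $M$. For full privacy, our characterization is local when $M=2$, our condition is only known to be sufficient when $M\ge3$, and the optimal sample complexity remains open.

# Appendix

## A Notations and Cited Results

Distances between laws are in total variation. A *noisy pair* consists of two uniform signs with correlation $\tanh(1/2)$, one held by each party. It implements one use of a binary symmetric channel.

Four bits produced by two parties form an *$\eta$-pad* if the following holds for each party. The joint law of its view and the four bits is within $\eta$ of a law under which the bits form a pad and the view depends on them only through that party's two bits.

We use two published results on passive security. Both procedures have polylogarithmic communication.

**Fact 1** [13]. *From $\mathrm{polylog}(1/\eta)$ independent noisy pairs, two parties can produce an $\eta$-pad.*

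**Fact 2** [18, 19]. *There is an absolute constant $\eta_0>0$ such that $\mathrm{polylog}(1/\eta)$ independent $\eta_0$-pads can be converted into an $\eta$-pad. The procedure uses only their output bits and fresh coins.*

For a coalition $T$, let $F_T$ be its view of the setup part. We add to $F_T$ the bits $(r,c)$ of each $(U,W)$-pad if $T$ meets $U$, and the bits $(r',c')$ if $T$ meets $W$.

A setup is *$\eta$-good* if, for every $T$, the joint law of $F_T$ and all pads is within $\eta$ of a law with three properties.

- **(G1)** Every pad satisfies $c+c'=rr'$.
- **(G2)** Take $r'$ from each pad for which $T$ meets $U$ but not $W$, and $r$ from each pad for which $T$ meets $W$ but not $U$. These bits are jointly uniform and independent of $F_T$.
- **(G3)** The law of $F_T$ is determined by the permitted leakage. This means $(\mathcal L_T,P)$ for policy privacy and $\mathcal L_T$ for full privacy.

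By Lemma 4, it suffices to construct an $\eta$-good setup with $\eta=\Theta(\epsilon\delta)$ and $G=\widetilde{\mathcal O}(\epsilon^{-1}\delta^{-2})$ pads. If a setup runs out of samples, the agents use all-zero pads. We count this event in the error.

## B Proof of Theorem 1

### Part (a)

**Filtering.** Use strings of length $\lceil\log_2(8n/\eta)\rceil$, and compute their XOR by Lemma 3, which needs no pads for this. Except with probability $\eta/8$, the XOR vanishes only at times when everyone accepts. We analyze the idealized run that keeps exactly those times.

Fix $T$, and let $\chi_t$ indicate that all agents outside $T$ accept. The XOR of their strings is zero if $\chi_t=1$ and uniform otherwise. By Lemma 3, the filtering messages seen by $T$ can be sampled from $(\chi_t)_t$ and its own information. Given $s_t=s$,

$$\Pr(s_{t+1}=s',x_t=x,\chi_t=1)=\beta^{M-|T|}\,P(s',o|s,a)\prod_{m\in T}\pi_b^m(a^m|s).\tag{3}$$

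The probability of $(s',x^T)$ together with $\chi_t=0$ is $K_T(s',x^T|s)$ minus the sum of (3) over $x^{T^c}$.

Consider the process that records $s_t$, $x_t^T$ and $\chi_t$, and also records $x_t$ when $\chi_t=1$. We have shown that its law is determined by $(\mathcal L_T,P)$. Steps 2–4 use only states, kept observations and fresh coins. Hence $(\mathcal L_T,P)$ determines the idealized joint law of $F_T$ and the pads. Any approximation of that law can be chosen as a function of $(\mathcal L_T,P)$, which gives (G3).

**Selecting witnesses.** Given the states and all acceptance decisions, the kept observations are independent. At a transition $(s,s')$, their law is proportional to $P(s',o|s,a)$. Given also $x^Z=z$, the law of $(x^U,x^W)$ is proportional to $Q_{s,s',z}$.

By Lemma 1, each kernel in the class has a neighborhood on which, for each $(U,W)$, one choice of $(s,s',z,f,g)$ works. More precisely, the left side of (2) stays at least $\Delta_0$ and the right side at most $\tau_0$, for constants $0<\tau_0<\Delta_0$. The total mass of $Q_{s,s',z}$ also stays bounded below.

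Take a finite subcover, which has a positive Lebesgue number. Successive kept transitions from a fixed state are independent samples of $P$ under uniform actions. By Hoeffding's inequality, $\mathcal O(\ln\eta^{-1})$ of them per state identify a member of the cover containing $P$, except with probability $\eta/8$.

**Producing pads.** Condition on the states, acceptance decisions and published observations, and suppose the selection succeeded. Different pads use independent samples and coins. Lemma 2 gives an $\eta_0$-pad at constant cost. Fact 2 then gives an $\eta/(8G)$-pad at polylogarithmic cost.

If $T$ meets $U$ but not $W$, its information about this computation can be generated from the view of the holder in $U$. The reverse case is symmetric. In the remaining cases only correctness of the pad is required. Replacing the pads one at a time by their ideal laws, or correcting $c'$ where only correctness is required, gives (G1) and (G2) at total cost $\eta/8$.

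**Complexity.** From any state, a usable sample for a given pair occurs within a constant number of steps with probability bounded below. The same holds for the transitions published in Step 2. By a Chernoff bound, a setup part of length $\widetilde{\mathcal O}(G)$ suffices except with probability $\eta/8$.

Thus the setup is $\eta$-good. All times are filtered in parallel and all pads are produced in parallel. Lemma 4 completes the proof. ∎

### Part (b)

Fix a model and disjoint honest sets $U,W$ that are not interdependent. Choose $i\in U$ and $j\in W$.

**Four instances.** By Assumption 3, some $P(s^+|s^\circ,a)$ depends on $a^i$. Its average under $\pi$ is then a polynomial in the policies that depends on $\pi^i$. A nonzero polynomial cannot vanish on an open set. Hence, arbitrarily near $\pi_b$, there are targets $\pi_0,\pi_1$ that differ only at agent $i$ and give this transition probabilities $p_0\ne p_1$. By Assumption 2, we can take both to be admissible.

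For $k,l\in\{0,1\}$, let instance $(k,l)$ have target $\pi_k$ and reward

$$R^j=l\,\mathbf 1\{s=s^\circ\}\big(\mathbf 1\{s'=s^+\}-p_0\big),$$

with all other rewards zero. If $\mu$ is the stationary law, then

$$b=l\,\mu(s^\circ)(p_k-p_0)\phi(s^\circ)/M.$$

Thus $\theta^*=0$ in three instances, while $\|\theta^*\|=\ell_0>0$ in instance $(1,1)$.

**Factorization.** Let $C$ consist of the states, the observations and coins of $Z$, and the index of the block containing $(x_t^U,x_t^W)$ for every $t$. Its law does not depend on $(k,l)$. Every block has rank one, and the behavior policies only rescale rows and columns. Hence the data of $U$ and of $W$ are independent given $C$.

Let $\Pi$ contain all messages that are not internal to $U$ or to $W$, followed by the output. Both coalitions $U\cup Z$ and $W\cup Z$ can compute $(C,\Pi)$. Given $C$, this is a two-party protocol with independent private data. Therefore the law $\mathbb P_{kl}$ of $(C,\Pi)$ has the form

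$$\mathbb P_{kl}(C,\Pi)=\mathbb P(C)\,\psi_k(C,\Pi)\,\psi'_l(C,\Pi).$$

In particular, $\mathbb P_{00}\mathbb P_{11}=\mathbb P_{01}\mathbb P_{10}$, which is the cut-and-paste identity [24].

**Contradiction.** Privacy puts both $\mathbb P_{01}$ and $\mathbb P_{10}$ within $\delta$ of $\mathbb P_{00}$. The squared Hellinger distance $\mathsf h^2(\mathbb P,\mathbb P')=1-\int\sqrt{\mathbb P\mathbb P'}$ satisfies $\mathsf h^2\le d_{TV}\le\sqrt2\,\mathsf h$. It follows that

$$d_{TV}(\mathbb P_{00},\mathbb P_{11})\le\sqrt2\,\mathsf h(\mathbb P_{00},\mathbb P_{11})=\sqrt2\,\mathsf h(\mathbb P_{01},\mathbb P_{10})\le2\sqrt\delta.$$

For $\delta=1/20$, this is less than $1/2$.

Now take $\epsilon_0=\ell_0^2/16$. By Markov's inequality, the event $\|\widehat\theta\|<\ell_0/2$ has probability at least $3/4$ under $\mathbb P_{00}$ and at most $1/4$ under $\mathbb P_{11}$. This is a contradiction. ∎

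## C Proof of Proposition 1

Take states $\{0,1,2\}$, binary actions, trivial signals, uniform policies $\pi=\pi_b$, the feature $\phi\equiv1$ and $\lambda<1-\gamma$. At states 1 and 2, fix a positive generic kernel as in Section 5. From state 0, move to state 1 with probability $p\in[1/4,3/4]$ and otherwise to state 2, regardless of the actions. This class satisfies the hypotheses.

Fix a nonempty coalition. Give one agent outside it the reward $R(s,s')$, and give all others zero reward. Then $\theta^*=\mathbb E_pR/(M(1-\gamma))$.

Given the state path $\mathbf s$, the law of the observations does not depend on $p$. So the output has a conditional law $\Gamma_R(\cdot|\mathbf s)$ that does not depend on $p$ either.

Let $p=1/2$ and $p'=1/2+1/(4\sqrt n)$. The KL divergence of the second path law from the first is at most $4n(p'-p)^2=1/4$. By Pinsker's inequality, their pointwise minimum $\nu$ has mass at least $1/2$. Define the pseudometric

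$$\mathsf d(R,R')=\sum_{\mathbf s}\nu(\mathbf s)\,d_{TV}\big(\Gamma_R(\cdot|\mathbf s),\Gamma_{R'}(\cdot|\mathbf s)\big).$$

If $R$ and $R'$ have equal means under either $p$ or $p'$, privacy in that model gives $\mathsf d(R,R')\le\delta$.

Let $\psi=\mathbf 1\{s=0\}(\mathbf 1\{s'=1\}-1/2)$. Its mean is zero under $p$. Under $p'$, its mean is some $\zeta\in[c_1/\sqrt n,1/4]$, where $c_1>0$ is a constant. For every constant reward $y\in[0,1/2]$,

$$\mathsf d(y,y+\zeta)\le\mathsf d(y,y+\psi)+\mathsf d(y+\psi,y+\zeta)\le2\delta.$$

Put $J=\lceil8M\sqrt\epsilon/\zeta\rceil$. For small $\epsilon$ we have $J\zeta\le1/2$, and so $\mathsf d(0,J\zeta)\le2J\delta$.

The solutions for these two constant rewards differ by at least $8\sqrt\epsilon$. Each estimate errs by $4\sqrt\epsilon$ or more with probability at most $1/16$. Hence $\mathsf d(0,J\zeta)\ge1/2-1/8$.

Thus $J\ge3/(16\delta)$. For $\delta\le1/20$, this gives

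$$8M\sqrt{\epsilon n}/c_1\ge J-1\ge1/(8\delta).$$

The argument used only the joint law of the states and the output, so it also applies to a trusted party. ∎

## D Proof of Theorem 2

Scaling $f$ and $g$ by $1/2$ preserves separation, so assume $|f|,|g|\le1/2$. For each link used, choose

$$\max_{\mathcal C}\tau<\tau_0<\Delta_0<\min_{\mathcal C}\Delta.$$

By compactness and the continuity in Lemma 1, estimating $q_i,q_j$ to a fixed accuracy ensures $\Delta\ge\Delta_0$ and $\tau\le\tau_0$. With $\mathcal O(\ln\eta^{-1})$ samples, Step 2 achieves this on all links except with probability $\eta/8$.

Produce each pad by Lemma 2 with error $\eta/(8G)$. A setup part of length $\mathrm{poly}(G/\eta)$ suffices except with probability $\eta/8$.

Condition on the states and on the observations used in Step 2. The remaining observations are independent, with the laws $q$ of their transitions. Fix a coalition $T$ and a pad with holders $i,j$. There are three cases.

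1. *$T$ contains exactly one holder, say $i$.* Apply Lemma 2 with $\alpha=x^T$. Jensen's inequality gives $\mathbb E(\mathbb E[g|x^T])^2\le\tau_0$. The reference law depends only on $f$, which $T$ knows, and on the law of $x^T$ given $(s,s')$, which $K_T$ determines. Under it, $r'$ is uniform and independent of the coalition's view and $(r,c)$.
2. *$T$ contains neither holder.* It sees no messages. Apply Lemma 2 with $\alpha=x^{T\cup\{i\}}$. Under the reference law, the pad is ideal and independent of the observations of $T$.
3. *$T$ contains both holders.* The computation is a function of its own inputs, log and coins. By Lemma 2 with $\alpha=x^i$, correcting $c'$ to satisfy (G1) changes the law by at most $\eta/(8G)$.

Making these replacements for all pads gives (G1)–(G3). The replacement laws do not depend on the outside agents' observations from Step 2. We may therefore use them also when that step fails, at cost $\eta/8$. Lemma 4 now gives accuracy and full privacy.

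It remains to consider a single time $t$. If $t$ belongs to Step 2 or to the estimation part, the replacements above and in Lemma 4 hold jointly with $x_t$. The simulated view is independent of $x_t$ given the log of $T$. The claim is immediate if $t$ is unused.

Otherwise, $x_t$ affects only the two signs of one base pair in Lemma 2. Their means have absolute value at most $2^{-D}\le\eta$, because every monomial of the polynomial in that lemma has degree at least $D$. Resampling $x_t^{T^c}$ conditionally on the log therefore changes the law of the view, given the original $x_t$, by at most $2\eta\le\delta$. ∎

## E Proof of Proposition 2

**(a)** The law $q$ is obtained from $Q_{s,s'}$ by positive rescalings of rows and columns. If the agents are interdependent, Lemma 1 gives a witness. By continuity, the same functions make the link separating on a small closed neighborhood, and Theorem 2 applies. The converse follows from Theorem 1(b), since full privacy implies policy privacy.

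**(b)** Here $q(a)=\pi_b(a|s)(1+\sum_mh_m(a^m))$. Thus $h_m=q_m/\pi_b^m-1$ and $v_m=\mathbb E_{\pi_b}h_m^2$ are continuous functions of $\omega_m$. Set

$$f=1-h_i/v_i,\qquad g=h_j/v_j-1.$$

For estimated arguments, replace $v_m$ by $\max\{v_m,v_0\}$.

Independence under $\pi_b$ gives $\mathbb E_qh_m=v_m$ and $\mathbb E_q[h_ih_j]=0$. Hence $\mathbb E_q[fg]=1$.

Let $H=1+\sum_{m\ne j}h_m$. Averaging over $a^j$ shows that $H\ge3/5$. The law of $a^{-j}$ has density $H$ relative to the behavior policies, and $\mathbb E_q[g|a^{-j}]=1/H-1$. Therefore

$$\mathbb E_q(\mathbb E_q[g|a^{-j}])^2=\mathbb E_{\pi_b}\big[H(1/H-1)^2\big]=\mathbb E_{\pi_b}[1/H]-1\le\tfrac23.$$

The same bound holds for $f$. Multiplying both functions by one small constant puts them in $[-1,1]$ and preserves the gap. ∎

## F Supporting Lemmas

**Lemma 1.** *If a probability matrix $q(u,w)$ has a block of rank at least two, then it has a witness. Both sides of (2) are continuous in $(q,f,g)$.*

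*Proof.* Restrict the conditional expectation operator $g\mapsto\mathbb E[g|u]$ to the block. Its singular values are at most one. For singular functions with singular value one, equality in Cauchy–Schwarz forces $f(u)=g(w)$ on every edge. By connectivity they are constant, so this singular value is simple.

Since the rank is at least two, some singular value $\sigma$ lies in $(0,1)$. Extend its unit-norm singular functions by zero outside the block. Then $\mathbb E[g|u]=\sigma f$ and $\mathbb E[f|w]=\sigma g$, so the two sides of (2) are $\sigma$ and $\sigma^2$. A common rescaling puts the functions in $[-1,1]$.

For continuity, the term $(\sum_wq(u,w)g(w))^2/q(u)$ is at most $q(u)$. It therefore extends continuously by zero when $q(u)=0$. ∎

**Lemma 2 (extraction from an unknown source).** *Fix $0<\tau_0<\Delta_0\le1$. For every $\eta\in(0,1/2)$ there is a two-party procedure, Extract, that depends only on $\Delta_0,\tau_0,\eta$ and has the following properties.*

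*It reads $\mathrm{poly}(1/\eta)$ numbers $f_k\in[-1,1]$ at the first party and $g_k\in[-1,1]$ at the second, communicates $\mathrm{poly}(1/\eta)$ bits, and outputs $(r,c),(r',c')$. Suppose that $(\alpha_k,f_k,g_k)$ are i.i.d., that $f_k$ is a function of $\alpha_k$, and that*

$$\Delta:=\mathbb E[f_kg_k]\ge\Delta_0,\qquad\mathbb E(\mathbb E[g_k|\alpha_k])^2\le\tau_0.$$

*Let $V$ consist of all $\alpha_k$ and the first party's coins and messages. Then the joint law of $V$ and the outputs is within $\eta$ of a reference law determined by the law of $(\alpha_k,f_k)$ alone. Under the reference law, the outputs form a pad independent of all $\alpha_k$, and $V$ depends on the pad only through $(r,c)$.*

*The same statement holds with the parties exchanged.*

*Proof.* We first construct one noisy pair with error $\eta'$. The analysis is the same for both parties, so we give it for the first.

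**Step 1: a polynomial that is nearly constant in $\Delta$.** Choose an integer $K$ with $\tau_0^K\le\Delta_0^K/200$. For an integer $D\ge1$, put $\xi=4^{-D}$ and $J=\lceil8D/\Delta_0^K\rceil\le9D/\Delta_0^K$. Define

$$p(z)=\sum_{j=D}^J\binom Jjz^{Kj}(1-z^K)^{J-j}=\sum_kp_kz^k.$$

For $z\in[\Delta_0,1]$, this is the probability that a binomial variable with mean at least $8D$ is at least $D$. The Chernoff bound gives $1-\xi\le p(z)\le1$.

Also $\sum_k|p_k|\le3^J$. Writing $u=\tau_0^K$, we have

$$\sum_k|p_k|\tau_0^k\le\sum_{j\ge D}\binom Jju^j(1+u)^{J-j}\le16^{-D}(1+17u)^J\le16^{-D}e^{153D/200}\le\xi.$$

**Step 2: base pairs.** Let $L=2J$ and $\kappa_\ell=\tanh(2^{\ell-L-1})$ for $0\le\ell\le L$. Then $\kappa_0\sum_k|p_k|\le1$.

The first party draws and announces the index $k$ with probability $\kappa_0|p_k|$. On a fresh block of $KJ$ samples, the parties use private coins to draw signs $B,B'$ with respective means

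$$\operatorname{sign}(p_k)f_1\cdots f_k\qquad\text{and}\qquad g_1\cdots g_k.$$

With the remaining probability, the first party announces no index, and both draw independent fair signs.

Let $S=BB'$. The *record* of this base pair consists of the announcement, the block's $\alpha$'s and the first party's coins, including $B$. Put $e=\mathbb E[S|\text{record}]$. Then $e=B\prod_{i\le k}\mathbb E[g_i|\alpha_i]$, or $e=0$ if no index was announced. By Step 1,

$$m_0:=\mathbb ES=\kappa_0p(\Delta)\in[(1-\xi)\kappa_0,\kappa_0],\qquad\mathbb Ee^2\le\kappa_0\xi.\tag{4}$$

**Step 3: doubling.** Base pairs have level zero. To generate a pair of level $\ell+1$, generate two fresh pairs $(B_1,B_1')$ and $(B_2,B_2')$ of level $\ell$. The parties exchange $B_1B_2$ and $B_1'B_2'$. If these agree, they return $(B_1,B_1')$; otherwise they repeat.

Given its own signs, each party learns exactly $S_1S_2$ from this comparison.

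Let $m_\ell$ be the mean of $S$ at level $\ell$. Both $m_\ell$ and $\kappa_\ell$ evolve by the map $z\mapsto2z/(1+z^2)$, which is increasing and 2-Lipschitz on $[0,1]$. With $y_\ell=2^{\ell-L}$, it follows that

$$0\le m_\ell\le\kappa_\ell\le y_\ell/2,\qquad\kappa_\ell-m_\ell\le\xi y_\ell/2.\tag{5}$$

Each comparison succeeds with probability at least $1/2$. In expectation, one pair of level $L$ therefore needs at most $4^L$ base pairs and at most $2\cdot4^{L-\ell-1}=1/(2y_\ell^2)$ comparisons of level-$\ell$ pairs.

**Step 4: posterior variance.** Let $P_\pm$ be the law of a base record given $S=\pm1$. By (4),

$$\int\sqrt{P_+P_-}=\frac{\mathbb E\sqrt{1-e^2}}{\sqrt{1-m_0^2}}\ge1-\kappa_0\xi.$$

A level-$\ell$ pair is built from $2^\ell$ surviving base pairs, all with the same $S$. By induction on $\ell$, their records have law $Q_\pm=P_\pm^{\otimes2^\ell}$ given $S=\pm1$. The discarded attempts are independent of these records and of $S$.

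Let $e_\ell$ be the posterior mean of $S$ given the first party's view. Write $w_\pm=(1\pm m_\ell)/2$ and $Q=w_+Q_++w_-Q_-$. Then

$$e_\ell-m_\ell=2w_+w_-(Q_+-Q_-)/Q.$$

Cauchy–Schwarz gives $(\sqrt{Q_+}+\sqrt{Q_-})^2\le Q/(w_+w_-)$. Consequently,

$$v_\ell:=\operatorname{Var}e_\ell\le4w_+w_-\int\big(\sqrt{Q_+}-\sqrt{Q_-}\big)^2\le2\cdot2^\ell\kappa_0\xi\le\xi y_\ell.\tag{6}$$

**Step 5: the whole transcript.** Define a reference experiment in which the records keep their true law, but each base sign $S$ is independent of its record and has mean $\kappa_0$. Its law is determined by that of $(\alpha_k,f_k)$.

We compare the two experiments by the chain rule for KL divergence, revealing records and comparison results in order. Fresh records contribute zero.

At a level-$\ell$ comparison, $S_1S_2$ has reference mean $\kappa_\ell^2$. Its true conditional mean is $e_\ell e_\ell'$, where $e'_\ell$ is an independent copy of $e_\ell$. The divergence of a sign with mean $z$ from one with mean $z'$ is at most $(z-z')^2/(1-z'^2)$. By (5), (6) and $\xi\le1/4$, the expected contribution is at most

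$$\frac{2m_\ell^2v_\ell+v_\ell^2+(\kappa_\ell^2-m_\ell^2)^2}{1-\kappa_\ell^4}\le\frac{16}{15}\Big(\frac12+\frac14+\frac1{16}\Big)\xi y_\ell^2\le\xi y_\ell^2.$$

Whether a comparison takes place is decided before its two pairs are generated. By Wald's identity, each level thus contributes at most $\xi/2$, counting both successful and failed comparisons.

Appending the final sign $S$ contributes at most

$$\frac{v_L+(\kappa_L-m_L)^2}{1-\kappa_L^2}\le2\xi.$$

The total divergence is at most $(L+2)\xi$. Since $L=\mathcal O(D)$, we can choose $D=\mathcal O(\ln(1/\eta'))$ with $(L+2)\xi\le\eta'^2/2$. Pinsker's inequality then bounds the distance by $\eta'/2$.

Stopping after $\lceil2\cdot4^L/\eta'\rceil$ base pairs costs at most another $\eta'/2$, by Markov's inequality. Unused samples have the same law in both experiments. The number of samples is $\mathrm{poly}(1/\eta')$.

**Step 6: from signs to a pad.** The first party announces a fair sign, and both parties multiply their final signs by it, obtaining $(Y,Y')$.

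In the reference experiment, $YY'$ is independent of the first party's view and has mean $\kappa_L=\tanh(1/2)$. Also, $Y$ is uniform and independent of all $\alpha_k$. Hence $(Y,Y')$ is a noisy pair independent of the $\alpha_k$, and the view can be sampled from $Y$ and the law of $(\alpha_k,f_k)$.

Fact 1 with error $\eta/2$ needs $k_0=\mathrm{polylog}(1/\eta)$ noisy pairs. Generate them with $\eta'=\eta/(2k_0)$. Composing the ideal law in Fact 1 with the sampler just described gives the required reference law. ∎

The next lemma combines the replicated sharing of [11] with precomputed oblivious transfer [26].

**Lemma 3.** *Let Assumption 4 hold. Suppose the pads satisfy (G1) and (G2), and are independent of the circuit inputs given $F_T$. A Boolean circuit can then be evaluated with one pad per AND gate and per ordered pair of disjoint honest sets. Communication is linear in its size, and the number of rounds is linear in its depth. The view of $T$ can be sampled exactly from $F_T$, its own circuit inputs and the output.*

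*Proof.* To *deal* a bit $y$, agent $i$ draws uniform bits $(y_H)_{H\in\mathcal H}$ with sum $y$. It sends $y_H$ to the members of $H$ along edges inside the connected set $H\cup\{i\}$. All inputs are dealt. XOR gates and constants are handled locally on the shares.

For an AND gate, expand $yy'=\sum_{U,W}y_Uy'_W$. If $U$ and $W$ intersect, a common member deals that term. Otherwise the holders exchange $\tilde y=y_U+r$ and $\tilde y'=y'_W+r'$ inside $U\cup W$. They then deal

$$y_U\tilde y'+c\qquad\text{and}\qquad\tilde yr'+c'.$$

By (G1), these two bits sum to $y_Uy'_W$. Adding all the dealt sharings gives a sharing of $yy'$.

For each output wire, every agent deals a zero. These sharings are added to the wire, and all its shares are announced.

Now fix $T$. For a dealer outside $T$, regard all shares other than the one indexed by $T^c$ as its fresh coins. The coalition never receives that remaining share, so it receives only fresh uniform bits.

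Every share of a wire is a function of the inputs, the dealers' coins and the earlier view of $T$. For the share indexed by $T^c$, this holds because the shares sum to the correct wire value.

If $T$ meets exactly one of $U,W$, it already knows one exchanged bit. The other is masked by a new bit from (G2), so by the previous observation it is uniform given the past view. If $T$ meets both sets, it knows both exchanged bits. If it meets neither, it sees neither.

Finally, the zero dealt by an agent outside $T$ makes the unseen output shares uniform subject to the correct sum. This describes the sampler. ∎

**Lemma 4.** *Let Assumptions 1, 2 and 4 hold. Take $n_1=\lceil C_1\epsilon^{-1}\delta^{-2}\rceil$ and $\eta=c_2\epsilon\delta$, with $C_1$ large and $c_2$ small. An $\eta$-good setup with $\widetilde{\mathcal O}(n_1)$ pads gives an $\epsilon$-accurate protocol that is $\delta$-private for the leakage in (G3). The evaluation takes $\widetilde{\mathcal O}(n_1)$ bits and $\widetilde{\mathcal O}(1)$ rounds.*

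*Proof.* The summands of $\widehat A,\widehat b$ are bounded and have stationary means $A,b$. Their biases and covariances decay geometrically. From any initial state,

$$\mathbb E\|\widehat A-A\|^2+\mathbb E\|\widehat b-b\|^2=\mathcal O(1/n_1).$$

We have $|\det A|\ge\lambda^d$ and $\|\theta^*\|\le1/\lambda$. The map $(\widehat A,\widehat b)\mapsto\widetilde\theta$ is bounded everywhere, and it is Lipschitz within a fixed distance of $(A,b)$. Chebyshev's inequality gives $\mathbb E\|\widetilde\theta-\theta^*\|^2=\mathcal O(1/n_1)$.

Arithmetic with $\mathcal O(\ln n_1)$ bits preserves this bound. With the public states hardwired, the estimator consists of sums of $n_1$ terms followed by arithmetic in fixed dimension. It therefore has a circuit of size $\widetilde{\mathcal O}(n_1)$ and depth $\widetilde{\mathcal O}(1)$. We evaluate it by Lemma 3 and encode the output in a fixed bounded range.

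Allowing for incorrect pads,

$$\mathbb E\|\widehat\theta-\theta^*\|^2\le2dh^2+\mathcal O(1/n_1)+\mathcal O(\eta)\le\epsilon.$$

Because the offset is uniform and independent of the data,

$$\Pr\big([\widetilde\theta]\ne[\theta^*]\big)\le\frac{\mathbb E\|\widetilde\theta-\theta^*\|_1}{h}+\frac d{n_1}\le\frac\delta4.$$

To simulate the view of $T$, first sample $F_T$ by (G3). Continue its log from the last public state using $K_T$, and sample its circuit inputs and the offset. Then run the sampler of Lemma 3 with output $[\theta^*]$. The independence required there holds by the Markov property.

The resulting law is determined by the permitted leakage and lies within $\eta+\delta/4\le\delta/2$ of the true view. The triangle inequality gives $\delta$-privacy. ∎
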